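# Sharp Bounds on the Specification Error of Quantile Regression Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val and Melly (2013) justify the quantile regression estimator of counterfactual distributions when conditional quantiles are linear. We determine how wrong it can be otherwise. If the outcome has distribution function $F$ and the regression has an intercept, the fitted distribution function $G$ satisfies $F^2/2\le G\le 1-(1-F)^2/2$. With enough regressors, every pair $(F,G)$ obeying these inequalities can be approached.

Large errors also occur at fixed designs. For every bounded design that gives zero probability to hyperplanes, the worst-case fitted mass on negative values, over positive log-linear outcomes, is at least $1/4$. This constant is exact for centrally symmetric designs. With one bounded continuous regressor, the worst-case Kolmogorov error is at least $3/8$, which is also sharp.

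Finally, we consider polynomial series with a growing number $o(n)$ of terms in bounded covariates that have a density. For integrable outcomes the estimator converges to the *mid-distribution* function, except possibly at values where the conditional quantile is constant in the covariates for an interval of quantile indices. Without integrability it can converge to $1/2$ everywhere, even when the conditional density is smooth.

## 1. Introduction

Wage decompositions often proceed by fitting linear quantile regressions (QR) in one population and integrating the fitted conditional distribution over the covariates of another (Gosling, Machin and Meghir, 2000; Machado and Mata, 2005). For example, men's coefficients combined with women's characteristics give the wages that women would earn if they were paid like men. Chernozhukov, Fernández-Val and Melly (2013, CFM hereafter) supply the limit theory for this procedure, assuming that the conditional quantiles are exactly linear. They argue that a rich specification makes the model flexible when the conditional density is smooth. They also warn about mass points, and prefer distribution regression (DR) in their application, where the linear quantile model is rejected.

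Our objective is to find how much of their QR result can survive without linearity. The most favorable case is the observed distribution, which involves no extrapolation. Logit DR reproduces it under any misspecification. We show that QR can miss it by large amounts, and we find the sharp constants.

We obtain three sets of results. The first characterizes the closure of the attainable pairs of true and fitted distributions when the number of regressors is unrestricted. One consequence concerns two populations with the same wage structure and nearly the same covariate distribution. Their fitted wage structure effect on the distribution function can approach $3/4$, and this is sharp.

The second set concerns a given design. If it is bounded and gives zero probability to hyperplanes, some log-linear wage equation fitted in levels assigns nearly a quarter of the workers, or more, a negative wage. The worst case tends to one half as polynomial terms are added. These examples satisfy the density, rank and moment conditions of CFM, and probit DR is correctly specified in them.

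The third set fixes the population and lets the specification grow. For polynomial series and integrable outcomes, the estimator is weakly consistent with no density assumption. However, it counts exactly half of each mass point, unless that point is a conditional quantile common to all covariate values over an interval of indices. An example shows that integrability cannot be dropped.

The closest earlier work studies other aspects of misspecification. Angrist, Chernozhukov and Fernández-Val (2006) interpret the QR fit as a weighted least squares approximation. Chernozhukov, Fernández-Val and Galichon (2010) give limit theory for the conditional distribution it induces. Rothe and Wied (2013) test the model, and Koenker, Leorato and Peracchi (2013) compare it with DR. In forecasting, Gneiting, Balabdaoui and Raftery (2007) show that correct quantile coverage need not imply a correct marginal distribution. Theorem 3.1 is a sharp quantitative form of that distinction for QR. We know of no earlier sharp bounds on the error of the integrated fit.

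For growing specifications, the theory of Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) assumes a conditional density. Machado and Santos Silva (2005) and Geraci and Farcomeni (2022) modify QR for discrete outcomes, the latter by targeting mid-quantiles. In our result the mid-distribution arises from the unmodified estimator.

Section 2 describes the setting. Sections 3, 4 and 5 treat general, given and growing designs, and Section 6 concludes. The proofs are in the Appendix.

## 2. The Setting for the Analysis of Specification Error

### 2.1. Counterfactual distributions and their approximations

Population $j$ has an outcome $Y_j$ and a vector of regressors $X_j\in\mathbb R^p$. Unless stated otherwise, $X_j$ is bounded, its first component is $1$, and $E[X_jX_j']$ is nonsingular. When the support of $X_k$ lies in that of $X_j$, the counterfactual distribution is
$$F_{j|k}(y)=\int F_{Y_j|X_j}(y|x)\,dF_{X_k}(x).$$
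Let $\rho_u(t)=t(u-1\{t<0\})$, and let $\beta_j(u)$ minimize $E[\rho_u(Y_j-X_j'b)-\rho_u(Y_j)]$ over $b$. Any measurable selection of minimizers is allowed. The QR approximation to $F_{j|k}$ is
$$G_{j|k}(y)=\int_0^1\Pr\{X_k'\beta_j(u)\le y\}\,du. \tag{2.1}$$
The two agree when the conditional quantiles are linear. For a single population we drop the indices and write $F$ and $G$.

The estimator $\widehat F_{j|k}$ uses sample regression quantiles and the empirical covariate distribution in (2.1). If $\beta_j(u)$ is unique for almost every $u$, consistency of convex M-estimators gives $\widehat F_{j|k}(y)\to_{\Pr}G_{j|k}(y)$ at continuity points of $G_{j|k}$. A confidence band that shrinks around $\widehat F_{j|k}$ therefore has limiting coverage zero at any such point where $G_{j|k}\ne F_{j|k}$.

Our examples in the theorems of Sections 3 and 4 obey the following condition.

**Condition R.** *The conditional density $f(y|x)$ exists and is bounded and uniformly continuous for $y\in\mathbb R$ and $x$ in the support of $X$. The matrix $E[f(X'\beta(u)|X)XX']$ is positive definite for every $u\in(0,1)$.*

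Under Condition R, $\beta(u)$ is unique and continuous, and every part of Condition QR in CFM holds except linearity.

**Remark 2.1 (Trimming).** CFM integrate over $[\varepsilon,1-\varepsilon]$ and add $\varepsilon$. They also restrict $y$ to a region where this causes no bias. We impose no such restriction, and our examples need not satisfy it. Trimming changes (2.1) and its estimator by at most $\varepsilon$, which is $0.01$ in their application. We therefore set $\varepsilon=0$.

### 2.2. Distribution regression as a benchmark

Suppose that
$$\frac{dF_{X_k}}{dF_{X_j}}(x)=x'\gamma\quad\text{for some }\gamma. \tag{2.2}$$
This always holds when $k=j$. The population logit coefficient $b(y)$, when it exists, solves $E[(\Lambda(X_j'b(y))-1\{Y_j\le y\})X_j]=0$. Multiplying by $\gamma$ shows that logit DR recovers $F_{j|k}(y)$ whatever the conditional distribution. This is a familiar form of double robustness; see Kline (2011) for least squares.

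## 3. Specification Error under General Designs

The following theorem gives the counterpart of this property for QR.

**Theorem 3.1 (The attainable set).**

*(1) Under (2.2), for every $y$,*
$$\tfrac12F_{j|k}(y)^2\le G_{j|k}(y)\le 1-\tfrac12\{1-F_{j|k}(y)\}^2. \tag{3.1}$$
*In particular, $|G_{j|k}-F_{j|k}|\le 1/2$.*

*(2) Let $F^*,G_0^*,G_1^*$ be distribution functions such that each pair $(F^*,G_j^*)$ satisfies (3.1). There is a sequence of pairs of populations, with a growing number of regressors, along which*
$$F_{j|k}\to F^*\quad\text{and}\quad G_{j|k}\to G_j^*\quad\text{weakly, for all } j,k\in\{0,1\}.$$
*In each pair the populations satisfy Condition R, have the same finite covariate support, and have the same conditional distribution. The total variation distance between their covariate distributions tends to zero.*

Part (1) is elementary, and it also applies to empirical distributions. Part (2) says that no stronger restriction, closed under weak limits, is valid for all designs. The limiting fit need not even reflect the shape of the true distribution.

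**Corollary 3.1 (Spurious wage structure effects).** *Suppose that two populations have a common covariate support and the same conditional distribution, so that $F_{1|1}-F_{0|1}=0$. If their covariate distributions are within $\eta>0$ in total variation, then*
$$\sup_y|G_{1|1}(y)-G_{0|1}(y)|\le \tfrac34+2\eta .$$
*For every $\eta>0$, each number below $3/4$ is exceeded by some such pair satisfying Condition R.*

By Section 2.2, the corresponding bound for logit DR is $2\eta$.

## 4. Specification Error under a Given Design

The construction for Theorem 3.1 uses rare covariate values with high leverage. We now fix the distribution of $X$ and vary only the conditional distribution of $Y$.

### 4.1. Mass outside the support

**Condition N.** *We have $p\ge2$, and $\Pr\{X'b=0\}=0$ for every $b\ne0$.*

This holds for linearly independent polynomials in covariates that have a joint density. Since $X$ contains a constant, it gives every nonconstant index $X'\theta$ a continuous distribution.

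Let $\kappa_0(X)$ be the supremum of $G(0)$ over all conditional distributions with $Y>0$ almost surely. The correct value is $F(0)=0$. Define also the halfspace depth of the mean,
$$d=\inf\big\{\Pr(W>EW):\ W=X'\theta\text{ is nonconstant}\big\}.$$

**Theorem 4.1 (A lower bound for every design satisfying Condition N).** *Suppose that Condition N holds.*

*(1) We have*
$$\max\Big\{\frac14,\ \frac{(1-d)^2}{2}\Big\}\le\kappa_0(X)\le\frac{1-d^2}{2}.$$
*The lower bound already holds over the models $\log Y=X'\theta+\xi$, $\theta\in\mathbb R^p$, with $\xi\sim N(0,1)$ independent of $X$. These models satisfy Condition R.*

*(2) If $X-EX$ and $EX-X$ have the same distribution, then $\kappa_0(X)=1/4$.*

*(3) If the span of the regressors contains $V,V^2,\dots,V^r$, with $V$ nonconstant and $r\ge2$, then $d\le1/\lfloor r/2\rfloor$.*

In these models $F_{Y|X}(y|x)=\Phi(\log y-x'\theta)$ for $y>0$, so probit DR is correct. QR is also correct in logarithms, and the error comes entirely from fitting it in levels. Since $F$ is continuous, the error persists at small positive values of $y$. Parts (1) and (3) show that the worst case tends to $1/2$ as the polynomial degree grows, whatever the continuous distribution of $V$.

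**Remark 4.1 (A closed form).** The bound is approached as $\|\theta\|\to\infty$, but moderate coefficients already matter. Take the unbounded design $X=(1,W)'$ with $W\sim N(0,1)$, and let $Y=e^{\lambda W}$, $\lambda>0$. By Lemma A.1 the fit at $u$ is the chord through $W=\pm z$, where $z=\Phi^{-1}((1+u)/2)$. Hence
$$G(0)=E\,\Phi\big(-|W|\coth(\lambda|W|)\big).$$
This is about $0.11$ at $\lambda=1$ and tends to $1/4$ as $\lambda\to\infty$.

### 4.2. Kolmogorov error

Let $\kappa(X)$ be the supremum of $\sup_y|G(y)-F(y)|$ over all conditional distributions. Under Condition N the preceding theorems give $1/4\le\kappa(X)\le1/2$. For one regressor we can identify the best lower constant.

**Theorem 4.2 (The constant $3/8$).**

*(1) Suppose that some index $W=X'\theta$ has a continuous distribution and that $E[X|W]$ is affine in $W$. Then $\kappa(X)\ge3/8$. The bound already holds over transformation models $Y=T(\pm W+\sigma\xi)$ satisfying Condition R, where $T$ is smooth and increasing and $\xi\sim N(0,1)$ is independent of $X$.*

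*(2) Let $X=(1,W)'$, with $W$ uniform on $[-1-\delta,-1+\delta]\cup[1-\delta,1+\delta]$ and $0<\delta<1$. Then $\kappa(X)\le3/8+\delta$.*

Part (1) does not require Condition N. It covers every design with a single continuous regressor, continuous elliptical designs, and designs in which one continuous regressor is independent of the others. The other regressors may be dummies. Probit DR is again correct in the examples.

At $\delta=0$ the design in part (2) is saturated and has no specification error. The worst-case error thus jumps from $0$ to at least $3/8$ under an arbitrarily small perturbation of a saturated design.

## 5. Specification Error under Growing Designs

We now fix the populations and let the regressors be a growing dictionary of transformations of covariates $Z$. Counterfactual distributions are defined by conditioning on $Z$.

**Condition F.** *(a) We observe $n$ i.i.d. copies of $(Y,Z)=(Y_j,Z_j)$. The regressors satisfy Condition N and span a space $\mathcal L_n$ of bounded functions of $Z$ that contains the constants. (b) The spaces $\mathcal L_n$ are nested, have dimension $p_n=o(n)$, and have a union dense in $L^1(F_{Z_j})$. (c) $F_{Z_k}$ is absolutely continuous with respect to $F_{Z_j}$. It is estimated from an independent i.i.d. sample whose size tends to infinity, or from the same sample if $k=j$. (d) The sample regression quantiles are chosen jointly measurably in $u$ and the data.*

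Parts (a) and (b) allow polynomials of growing degree in bounded covariates with a joint density. Write $F(y|z)$ for the conditional distribution, and set
$$F^{\rm mid}_{j|k}(y)=\frac{F_{j|k}(y-)+F_{j|k}(y)}2,\qquad c(y)=\big(\operatorname{ess\,inf}F(y|Z)-\operatorname{ess\,sup}F(y-|Z)\big)_+ .$$
The number $c(y)$ is the length of the set of indices $u$ at which the conditional quantile equals $y$ for almost every covariate value.

**Theorem 5.1 (Limit of the series estimator).** *Suppose that Condition F holds.*

*(1) If $E|Y|<\infty$, then for every $y$,*
$$F^{\rm mid}_{j|k}(y)-o_{\Pr}(1)\le\widehat F_{j|k}(y)\le F^{\rm mid}_{j|k}(y)+c(y)+o_{\Pr}(1).$$
*In particular, $\widehat F_{j|k}(y)\to_{\Pr}F^{\rm mid}_{j|k}(y)$ whenever $c(y)=0$.*

*(2) Let $Z$ be uniform on $(0,1)$, and let $\mathcal L_n$ be the polynomials of degree at most $r_n$, where $r_n\to\infty$ and $r_n=o(n)$. Let $Y=V\exp(Z^{-5})$, where $V$ is independent of $Z$ and has a $C^\infty$ density on $\mathbb R$ supported in $[1,2]$. Then $\widehat F_{j|k}(y)\to_{\Pr}1/2$ for every $y\in\mathbb R$.*

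Since $c(y)\le\Pr\{Y=y\}$, part (1) gives consistency at all but countably many points. Weak consistency therefore needs no smooth density.

At mass points, part (1) makes the warning in CFM exact. Suppose that wages are bounded below by a minimum wage $y_0$, and that some types of workers have an arbitrarily small chance of earning it. Then $c(y_0)=0$, and the estimated share at or below $y_0$ converges to half the true share. Condition N matters here, because a saturated specification reproduces the empirical distribution.

In part (2) the conditional density is smooth, bounded and uniformly continuous. Nevertheless, half of the fitted mass escapes to $-\infty$ and the other half to $+\infty$.

## 6. Conclusion and open questions

Without linear conditional quantiles, the general guarantee for the QR fit of an observed distribution is the band (3.1). No design satisfying Condition N avoids errors of constant size, and polynomial series do not remove the error at mass points with $c(y)=0$. These findings give worst-case support to the choice of logit DR in the application of CFM.

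We have not determined whether $\kappa(X)\ge3/8$ for every design satisfying Condition N. Our general lower bound is $1/4$. That condition also excludes splines with interior knots and dummy variables, which our lower bounds cover only in the setting of Theorem 4.2.

## Appendix A. Tools

We write $F^{\leftarrow}$ for the left inverse of $F$. The first lemma is the usual subgradient characterization of QR (Koenker and Bassett, 1978; Gutenbrunner and Jurečková, 1992).

**Lemma A.1.** *Let $E\|X\|<\infty$. A vector $b$ solves the QR problem at $u$ if and only if some random variable $a$ satisfies*
$$1\{Y<X'b\}\le a\le1\{Y\le X'b\},\qquad E[(a-u)X]=0. \tag{A.1}$$
*If also $E[XX'1\{0<a<1\}]$ is nonsingular, the solution is unique.*

*Proof.* As $a$ ranges between the two indicators, the vectors $E[(a-u)X]$ form a compact convex set. Its support function is the directional derivative of the objective at $b$, so it is the subdifferential. Next, $\rho_u(t)\ge(u-a)t$, with equality at $t=Y-X'b$. By (A.1), any other solution $\tilde b$ must also give equality almost surely. This forces $X'\tilde b=Y=X'b$ on $\{0<a<1\}$. ∎

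The next lemma describes intervals on which a centered variable has mean zero. Their endpoints are the canonical points of linear $L^1$ approximation (see Pinkus, 1989), adapted to the check loss.

**Lemma A.2.** *Let $W$ be bounded and continuously distributed with mean zero. Let $Q_W$ be its quantile function and $R=F_W(W)$. For $u\in(0,1)$ there is a unique $\ell(u)\in(0,1-u)$ with $\int_{\ell(u)}^{\ell(u)+u}Q_W=0$, and the following hold.*

*(i) Let $0\le a\le1$, $Ea=u$ and $E[aW]=0$. If $a=0$ on $\{R<t\}$, then $t\le\ell(u)$. If $a=0$ on $\{R>t\}$, then $t\ge\ell(u)+u$.*

*(ii) Replacing $W$ by $-W$ replaces $\ell(u)$ by $1-u-\ell(u)$.*

*(iii) We have $\ell(u)<\Pr\{W<0\}<\ell(u)+u$. Moreover, $\ell(u)$ is strictly decreasing and $\ell(u)+u$ is strictly increasing.*

*Proof.* The function $Q_W$ is strictly increasing. Hence $t\mapsto\int_t^{t+u}Q_W$ is continuous, strictly increasing, negative at $0$ and positive at $1-u$. This defines $\ell(u)$.

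If $a=0$ on $\{R<t\}$, then $E[aW]\ge\int_t^{t+u}Q_W$. This gives the first claim of (i). The second claim and (ii) follow by reflection. Finally, $Q_W$ changes sign inside $(\ell(u),\ell(u)+u)$. Extending this interval to the right makes its integral positive, so a longer interval of mean zero must start further left. Together with (ii), this gives (iii). ∎

**Lemma A.3 (Outcomes on separated scales).** *Let Condition N hold and fix $u$. Let $Y_\nu$, $\nu=1,2,\dots$, be outcomes with continuous conditional distributions and QR coefficients $\beta_\nu\ne0$. Suppose that almost surely*
$$\nu^{-1}\log|Y_\nu|\to\mu,\qquad 1\{Y_\nu<0\}\to1_A,$$
*where the random variable $\mu$ has a continuous distribution. Then there are $\tau\in[-\infty,\infty]$ and a limit point $b$ of $\beta_\nu/\|\beta_\nu\|$ such that the events*
$$H=\{X'b<0\},\qquad B=(A\cap\{\mu>\tau\})\cup(H^c\cap\{\mu<\tau\})$$
*satisfy $\liminf_\nu\Pr\{X'\beta_\nu\le0\}=\Pr(H)$ and $E[(1_B-u)X]=0$.*

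*Proof.* Take a subsequence that attains the lower limit and along which $\beta_\nu/\|\beta_\nu\|\to b$ and $\nu^{-1}\log\|\beta_\nu\|\to\tau$. Almost surely $X'b\ne0$. Thus $X'\beta_\nu$ eventually has the sign of $X'b$, and $\nu^{-1}\log|X'\beta_\nu|\to\tau$.

The sign of $Y_\nu-X'\beta_\nu$ is therefore eventually decided by $Y_\nu$ on $\{\mu>\tau\}$ and by $X'b$ on $\{\mu<\tau\}$. Hence $1\{Y_\nu\le X'\beta_\nu\}\to1_B$ almost surely. Dominated convergence in (A.1) finishes the proof. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.1

**Step 1 (The band).** Let $\tilde P$ have density $X_j'\gamma$ with respect to population $j$. Under $\tilde P$, the covariates have law $F_{X_k}$ and the outcome has law $F_{j|k}$. Put $q=X'\beta_j(u)$ and $v=F_{j|k}(y)$. Multiplying (A.1) by $\gamma$ gives
$$\tilde P(Y<q)\le u\le\tilde P(Y\le q).$$
Now $\{Y\le y\}\subseteq\{q\le y\}\cup\{Y<q\}$ and $\{Y\le q\}\subseteq\{Y\le y\}\cup\{q>y\}$. Therefore
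$$(v-u)_+\le\tilde P(q\le y)\le1-(u-v)_+ . \tag{B.1}$$
Integration over $u$ gives (3.1).

**Step 2 (Construction).** Fix $K\ge2$, and put $v_i=i/(K+1)$ and $y_i=F^{*\leftarrow}(v_i)$. For $j\in\{0,1\}$ and $1\le i,m\le K$, define the target fits
$$z_i^{j,m}=\begin{cases}G_j^{*\leftarrow}(1-(1-v_i)^2/2),& i<m,\\ y_i,&i=m,\\ G_j^{*\leftarrow}(v_i^2/2),&i>m,\end{cases}$$
and set $z_i^{j,0}=0$. By (3.1), $z_i^{j,m}\ge y_i$ for $i<m$ and $z_i^{j,m}\le y_i$ for $i>m$.

Use an intercept and $2K$ further regressors, indexed by $(j,m)$, with unit vectors $e_{jm}$. For a large $M$, define three kinds of cells.

- Main cell $i$ has $(j,m)$ coordinate $z_i^{j,m}-z_i^{j,m-1}$ and outcome $y_i$.
- Active cell $(j,m)$ has covariates $Me_{jm}$. Its outcome is $0$ with probability $(m-1)/K$ and $M$ otherwise.
- Idle cell $(j,m)$ has covariates $2Me_{jm}$ and outcome $0$.

Population $j$ spreads mass $1-1/K$ evenly over the main cells. It spreads the rest evenly over $2K$ auxiliary cells, namely the active cells $(j,m)$ and the idle cells $(1-j,m)$. Each nonconstant regressor thus has one auxiliary cell.

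**Step 3 (Main: the solution).** Fix $j$ and $u\in((m-1)/K,m/K)$. Let $b$ have coefficient $1$ at $(j,1),\dots,(j,m)$ and $0$ elsewhere, including the intercept. Its fit in main cell $i$ is $z_i^{j,m}$. We verify (A.1) for large $M$.

In the main cells set $a=1$ for $i<m$, $a=0$ for $i>m$, and $a=\alpha$ for $i=m$. In an auxiliary cell $c$, take $a$ constant on the observations with zero residual. The cell average $\bar a_c$ can then be any number in

- $[(l-1)/K,1]$, for the active cell $(j,l)$ with $l\le m$;
- $[0,(l-1)/K]$, for the active cell $(j,l)$ with $l>m$;
- $[0,1]$, for an idle cell.

Each of these intervals has $u$ in its interior.

The equation in (A.1) for the regressor of cell $c$ is
$$\frac{M_c(\bar a_c-u)}{2K^2}+A_c(\alpha)=0.$$
Here $M_c\in\{M,2M\}$, and the contribution $A_c(\alpha)$ of the main cells is affine in $\alpha$ and free of $M$. After substitution, the intercept equation becomes
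$$\Big(1-\frac1K\Big)\Big(\frac{m-1+\alpha}{K}-u\Big)=\sum_c\frac{A_c(\alpha)}{M_c}.$$
As $M\to\infty$, the solution has $\alpha\to Ku-m+1\in(0,1)$ and $\bar a_c\to u$. So (A.1) holds for large $M$, with $0<a<1$ in main cell $m$ and on part of every auxiliary cell. These $2K+1$ cells span $\mathbb R^{2K+1}$ for large $M$. Hence $b$ is the unique solution.

**Step 4 (Smoothing and limits).** Mix each covariate distribution with the other, giving the other weight $\delta$, and add independent $N(0,\delta^2)$ noise to the outcome. The populations now satisfy Condition R, have a common support and conditional distribution, and are within $1/K$ in total variation. As $\delta\to0$, the convex objectives converge pointwise, so their minimizers converge to the unique solution of Step 3.

Let $\delta\to0$ and then $M\to\infty$. In the limit, $F_{j|k}$ and $G_{j|k}$ are within Lévy distance $1/K$ of the laws of $y_I$ and $z_I^{j,I'}$, where $I$ and $I'$ are independent and uniform on $\{1,\dots,K\}$. As $K\to\infty$, these laws tend to $F^*$ and to the law of $G_j^{*\leftarrow}(\zeta)$, where
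$$\zeta=\tfrac12V^2\,1\{V>U\}+\big(1-\tfrac12(1-V)^2\big)1\{V<U\}$$
for independent uniform variables $U$ and $V$. We have $\Pr\{U<V\le v\}=v^2/2$ and $\Pr\{v<V<U\}=(1-v)^2/2$, so $\zeta$ is uniform. A diagonal sequence proves part (2).

**Step 5 (The corollary).** We have $|G_{0|1}-G_{0|0}|\le\eta$ and $|F_{1|1}-F_{0|0}|\le\eta$. The edges of (3.1) are 1-Lipschitz in $F$, and the width is $1/2+F(1-F)\le3/4$. This gives the upper bound.

For sharpness, let $F^*$ be uniform on $[0,1]$. Let $G_0^*$ and $G_1^*$ follow the lower and upper edges of (3.1) on $[0,1]$, and extend them to continuous distribution functions. They differ by $3/4$ at $y=1/2$, and part (2) applies. ∎

## Appendix C. Proof of Theorems 4.1 and 4.2

### C.1. Proof of Theorem 4.1

**Step 1 (Main: lower bound).** Let $W$ be a nonconstant index with mean zero, and let $Y_\nu=\exp(\nu W+\xi)$. The lognormal conditional density is bounded and uniformly continuous. By (A.1) the fit is positive with probability at least $u$. Hence the coefficient is nonzero, and Condition N implies Condition R.

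Apply Lemma A.3 with $\mu=W$ and $A=\emptyset$, so that $B=H^c\cap\{W<\tau\}$. Lemma A.2(i) gives $\Pr\{W<\tau\}\ge\ell(u)+u$. Since $\Pr(B)=u$, it follows that $\Pr(H)\ge\ell(u)$. By Fatou's lemma,
$$\liminf_\nu G_\nu(0)\ge\int_0^1\ell(u)\,du .$$
By Lemma A.2(ii), the integrals for $W$ and $-W$ sum to $1/2$, so one of them is at least $1/4$. By Lemma A.2(iii), the integral is also at least $\Pr\{W<0\}^2/2$. Taking the supremum over $W$ gives $(1-d)^2/2$.

**Step 2 (Upper bounds).** Let $Y>0$ and $q=X'\beta(u)$, and take $a$ from (A.1). Then $a=0$ on $\{q\le0\}$, and $uEq=E[aq]>0$. If $q$ is constant, it is positive. Otherwise
$$\Pr\{q\le0\}\le\min\{1-u,\ \Pr(q<Eq)\}\le\min\{1-u,1-d\}.$$
This integrates to $(1-d^2)/2$.

Under symmetry, apply Lemma A.2(i) to $W=q-Eq$, for which $\ell(u)=(1-u)/2$. It gives $\Pr\{q\le0\}\le(1-u)/2$, which integrates to $1/4$.

**Step 3 (Polynomials).** Let $s=\lfloor r/2\rfloor$. The orthogonal polynomial $\pi$ of degree $s+1$ for the law of $V$ has real zeros $t_0<\dots<t_s$. For $1\le i\le s$, put
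$$h_i(t)=-\frac{\pi(t)^2}{(t-t_{i-1})(t-t_i)}.$$
This polynomial has degree $2s\le r$, and $Eh_i(V)=0$ by orthogonality. It is positive only on $(t_{i-1},t_i)$. One of these $s$ disjoint intervals has probability at most $1/s$. ∎

### C.2. Proof of Theorem 4.2

**Step 1 (Construction).** Center $W$ and put $v=\ell(1/2)$. Choose $w_0$ with $\Pr\{W<w_0\}=v$, and choose $L>2\operatorname{ess\,sup}|W|$. Define
$$T_\nu(t)=e^{\nu t}-\frac{e^{\nu(L-t)}}{1+e^{\nu^2(t-w_0)}},\qquad Y_\nu=T_\nu(W+\xi/\nu).$$
The map $T_\nu$ is a smooth increasing bijection of $\mathbb R$ whose derivative is bounded away from zero. The conditional density is positive, continuous, and vanishes as $|y|\to\infty$ uniformly in $x$. So Condition R holds.

Because $E[X|W]$ is affine, the QR fit on $(1,W)$ satisfies (A.1) for the whole vector $X$. By uniqueness we may take $X=(1,W)'$, which satisfies Condition N. The fitted line $q$ has positive slope. Otherwise $w\mapsto F_{Y_\nu|W}(q(w)|w)$ would be strictly decreasing and negatively correlated with $W$, contrary to (A.1).

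Lemma A.3 applies with $A=\{W<w_0\}$, $\mu=L-W$ on $A$, and $\mu=W$ off $A$. We identify events with sets of values of $R=F_W(W)$, up to null sets. The positive slopes give $H=(0,t)$ for some $t\in[0,1]$.

**Step 2 (Main: the two regimes).** Every value of $\mu$ on $A$ exceeds every value off $A$. So $\{\mu>\tau\}$ is either $(0,\alpha)$ with $\alpha\le v$, or $(0,v)\cup(t',1)$ with $t'\ge v$.

In the first case $B^c=(\alpha,t)$. This interval has length $1-u$, and $W$ has mean zero on it. Hence
$$\alpha=\ell(1-u),\qquad t=\ell(1-u)+1-u.$$
Since $\alpha\le\ell(1/2)$, this case requires $u\le1/2$.

In the second case $B^c$ is disjoint from $(0,v)$. Lemma A.2(i) gives $v\le\ell(1-u)$, so $u\ge1/2$. The set $B$ cannot be an initial interval, because $E[W1_B]=0$. Therefore $B=(0,v)\cup(t,t+u-v)$ with $t>v$.

For $u>1/2$, put $t_0=\ell(u-1/2)$ and consider
$$B_0=(0,v)\cup(t_0,\,t_0+u-\tfrac12)\cup(v+\tfrac12,\,1).$$
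By Lemma A.2(iii) these intervals are disjoint and in increasing order. The set $B_0$ has measure $u$, and $\int_{B_0}Q_W=0$. Thus
$$\int_{t_0}^{t_0+u-v}Q_W\le\int_{B_0\setminus(0,v)}Q_W=-\int_0^vQ_W=\int_t^{t+u-v}Q_W ,$$
which gives $t\ge t_0$.

Combining the two regimes with Fatou's lemma,
$$\liminf_\nu G_\nu(0)\ge\int_0^{1/2}\{\ell(1-u)+1-u\}\,du+\int_{1/2}^1\ell(u-\tfrac12)\,du=\frac38+\int_0^1\ell .$$
Meanwhile $F_\nu(0)\to\ell(1/2)$. By Lemma A.2(ii), the quantity $\int_0^1\ell-\ell(1/2)$ changes sign when $W$ is replaced by $-W$. It is nonnegative for one of the two choices, which proves part (1).

**Step 3 (Sharpness).** Label the two intervals of the design by $c=1,2$, and take any conditional distribution. Since $|W-\operatorname{sign}W|\le\delta$, (A.1) gives $|E[a|c]-u|\le\delta$. Fix $y$ and put
$$g_c(u)=\Pr\{X'\beta(u)\le y\mid c\},\qquad v_c=\min\{1,\ \Pr(Y\le y\mid c)+\delta\},$$
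with labels chosen so that $v_1\le v_2$. As in (B.1), $g_c(u)\le1-(u-v_c)_+$.

An affine function crosses the level $y$ in at most one of the two intervals, so one of $g_1(u),g_2(u)$ belongs to $\{0,1\}$. For $u>v_2$ both are below $1$, so one is zero. Put $h(s)=s-s^2/2$. Integrating over $(0,v_1)$, $(v_1,v_2)$ and $(v_2,1)$ gives
$$2G(y)\le v_1+v_2+h(v_2-v_1)+h(1-v_2)\le2F(y)+2\delta+\tfrac34,$$
because $h$ is increasing and concave on $[0,1]$. Applying this to $-Y$ and taking right limits bounds $F-G$ in the same way. ∎

## Appendix D. Proof of Theorem 5.1

Fix $u$, and let $\hat q\in\mathcal L_n$ be the fit. Write $P_n$ for the empirical mean and $P$ for the population mean with $\hat q$ held fixed. Let $\omega=dF_{Z_k}/dF_{Z_j}$.

As $q$ ranges over $\mathcal L_n$, each of the classes $\{Y\le q(Z)\}$, $\{Y<q(Z)\}$ and $\{q(Z)\le t\}$ has VC dimension at most $p_n+1$. For bounded $h(Y,Z)$, the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
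$$E\sup_{C}|(P_n-P)h1_C|\le \mathrm{const}\cdot\|h\|_\infty\sqrt{p_n/n}\to0, \tag{D.1}$$
where $C$ ranges over any one of these classes. By (D.1), or by Chebyshev's inequality for an independent covariate sample,
$$\widehat F_{j|k}(y)=\int_0^1P[\omega1\{\hat q\le y\}]\,du+o_{\Pr}(1). \tag{D.2}$$
The integrand is bounded, so limits in probability for almost every $u$ may be integrated.

**Step 1 (Coverage under any bounded weight).** Take $a$ from Lemma A.1 for the empirical distribution, and let $h(Z)\ge0$ be bounded. For $g\in\mathcal L_n$ we have $P_n(a-u)g=0$, and hence $|P_n(a-u)h|\le P_n|h-g|$. Density of $\bigcup_n\mathcal L_n$ gives $P_n(a-u)h=o_{\Pr}(1)$. With (D.1), this yields
$$P[h\{F(\hat q-|Z)-u\}]\le o_{\Pr}(1),\qquad P[h\{F(\hat q|Z)-u\}]\ge-o_{\Pr}(1). \tag{D.3}$$
No moment of $Y$ has been used.

**Step 2 (Consistency of the fit).** Assume $E|Y|<\infty$. The conditional $u$-quantile $Q=Q(u|Z)$ is then integrable. By density and optimality,
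$$P_n\rho_u(Y-\hat q)\le P\rho_u(Y-Q)+o_{\Pr}(1).$$
We use the standard representation $\rho_u(Y-q)=\int e_t(q)\,dt$, where
$$e_t(q)=(1-u)1\{Y\le t<q\}+u1\{q\le t<Y\}$$
(see Ehm, Gneiting, Jordan and Krüger, 2016). Conditioning on $Z$ gives
$$D_n(t):=Pe_t(\hat q)-Pe_t(Q)=P\big[\,|F(t|Z)-u|\cdot|1\{\hat q>t\}-1\{Q>t\}|\,\big]\ge0 .$$
Since $e_t\ge0$, (D.1) implies, for each $M$,
$$\int_{-M}^MD_n(t)\,dt\le\int_{|t|>M}Pe_t(Q)\,dt+o_{\Pr}(1).$$
The left side increases with $M$, while the integral on the right tends to zero. So the left side is $o_{\Pr}(1)$ for every $M$.

Each $F(\cdot|z)$ has at most countably many flat levels. By Fubini's theorem, for almost every $u$ we therefore have, almost surely, $F(t|Z)\ne u$ for all $t\ne Q$. For such $u$, the integrals of $|F(t|Z)-u|$ over $(Q-\delta,Q)$ and $(Q,Q+\delta)$ are almost surely positive. It follows that
$$P(|\hat q-Q|>\delta)=o_{\Pr}(1)\quad\text{for every }\delta>0. \tag{D.4}$$

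**Step 3 (Main: splitting a mass point).** Put $F_-=F(y-|Z)$, $F_+=F(y|Z)$ and $\pi=F_+-F_-$. Discard the countably many $u$ that are atoms of the law of $F_-$ or $F_+$. Define
$$S=\{F_-<u<F_+\},\qquad \psi_u=1\{u<F_-\}+1_S\frac{F_+-u}{\pi}.$$
Off $S$ we have $Q\ne y$ and $\psi_u=1\{Q<y\}$ almost surely. So (D.4) gives $P[\omega1_{S^c}(1\{\hat q\le y\}-\psi_u)]=o_{\Pr}(1)$.

Let $\mathcal E_n$ be the event that $\hat q$ is not the constant function $y$. On $\mathcal E_n$, Condition N gives $P(\hat q=y)=0$. Where $0<|\hat q-y|\le\delta$, both $F(\hat q|Z)$ and $F(\hat q-|Z)$ are within $\Pr\{0<|Y-y|\le\delta\mid Z\}$ of
$$F_+-\pi1\{\hat q\le y\}.$$
On $S$ we have $Q=y$. By (D.4), these approximations therefore hold on $S$ with $L^1(P)$ error $o_{\Pr}(1)$. Apply (D.3) with $h=(\omega/\pi)1_S1\{\omega\le M\pi\}$, and then let $M\to\infty$. Together with the result off $S$, this gives
$$1_{\mathcal E_n}\,P[\omega(1\{\hat q\le y\}-\psi_u)]=o_{\Pr}(1).$$

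Off $\mathcal E_n$, the mean in this display lies in $[0,1]$. By (D.4), $\Pr(\mathcal E_n^c)\to0$ unless $P(S)=1$, and the set of such $u$ has length $c(y)$. Finally,
$$\int_0^1\psi_u\,du=F_-+\pi/2 .$$
Substitution in (D.2) proves part (1).

**Step 4 (The nonintegrable example).** Put $r=r_n$ and $m=\min\{r-1,\lfloor n^{1/5}\rfloor\}$, so that $m^5/r\to\infty$. The polynomial
$$g(z)=(1-z)^m\Big(\frac2{m+2}-z\Big)$$
belongs to $\mathcal L_n$ and satisfies $|g|\le1$ on $[0,1]$. Its mean is $Pg=1/\{(m+1)(m+2)\}$. Since $m^2=o(\sqrt n)$, we have $P_ng>0$ with probability tending to one.

On that event $P_n[ag]=uP_ng>0$. So some observation has $Z_i<2/(m+2)$ and $\hat q(Z_i)\ge Y_i$. Hence $\sup_{[0,1]}|\hat q|\ge\exp\{(m/2)^5\}$.

The inequality of Remez (1936) implies that $\sup_{[0,1]}|q|\le(4/|E|)^r\sup_E|q|$ for every polynomial $q$ of degree at most $r$ and every $E\subseteq[0,1]$ of measure $|E|>0$. For each $M>0$, with probability tending to one we thus have
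$$P(|\hat q|\le M)\le4M^{1/r}\exp\{-(m/2)^5/r\}\to0 .$$
Both $F(\hat q|Z)$ and $F(\hat q-|Z)$ are therefore within $o_{\Pr}(1)$ of $1\{\hat q>y\}$ in $L^1(P)$. Apply (D.3) with $h=\min(\omega,M)$ and let $M\to\infty$. This gives $P[\omega1\{\hat q\le y\}]\to_{\Pr}1-u$, and (D.2) gives the limit $1/2$. ∎
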